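# Linearization of Sampled Dynamical Systems: Tractable Almost Everywhere in Fixed Dimension, Undecidable Globally from Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to learn a stable Dynamical System (DS) from unlabeled position–velocity samples is to group the samples by attractor and find, for each group, coordinates in which the motion is linear. We show that the feasibility of this program depends on a set of measure zero. Throughout, fit is measured uniformly on balls around the samples. In each fixed dimension $d\ge2$, the nullity of a directed, velocity-augmented graph Laplacian gives the least number of attractors compatible with the data, up to a prescribed slack $\eta$ in the tolerances. Whenever a compatible DS exists, the graph yields a smooth one with that many attractors, in time polynomial in the data size and $1/\eta$. Its basins cover almost every point, and each basin is exactly linearizable. In contrast, for $d\ge5$ no algorithm can distinguish data fitted by a globally linearizable DS from data that no globally asymptotically stable DS fits, even with the tolerances relaxed by a fixed factor. In these dimensions, no effectively described family of globally stable models approximates the uniformly Lipschitz linearizable systems at a computable rate in the uniform norm. The obstruction comes from knotted 3-spheres.

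## 1. Introduction

A motion shown to a robot is often encoded as a Dynamical System (DS) $\dot x=f(x)$ on $\mathbb R^d$. The field $f$ is estimated from recorded positions and velocities. It should reproduce the recordings, and its trajectories should end at one of a few goals, the *attractors*. Ordinary regression meets only the first demand. This paper asks what it costs to meet both.

### 1.1 Learning Systems That Are Stable by Construction

The usual remedy is to search only among globally stable models. Khansari-Zadeh and Billard (2011) imposed a quadratic Lyapunov function, at some loss of accuracy. Later work learned the Lyapunov function (Manek and Kolter, 2019) or a diffeomorphism that simplifies the motion (Neumann and Steil, 2015; Rana et al., 2020). In its simplest form the latter model is

$$\dot x=-D\psi(x)^{-1}\psi(x), \tag{1}$$

which reads $\dot u=-u$ in the coordinates $u=\psi(x)$.

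The hope is that a rich enough class removes the conflict between accuracy and stability. Existence theory supports it: outside dimensions four and five, every globally stable system becomes linear after a continuous change of variables (Grüne et al., 1999). Wilson (1967) and Kvalheim (2025) study the topology behind this fact. These results do not bound the size of the model needed.

### 1.2 Learning Systems with Several Attractors

Shukla and Billard (2012) and Di Marzo et al. (2026) learn one field with several attractors from demonstrations. Fichera and Billard (2022), whose work is our starting point, remove the labels. They connect the samples with a velocity-augmented kernel and read the number of attractors from the nullity of the graph Laplacian. They then use Laplacian eigenvectors to straighten each group of trajectories, and fit a model of the form (1) to each group.

Their theorems assume a graph made of paths joined by a cycle. Their experiments are planar, and they expect the method to carry over to higher dimensions. Two questions remain. Can one find, for arbitrary data, the fewest attractors that explain it? Can one find linearizing coordinates whenever they exist?

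### 1.3 Computational Limits of Stable Learning

Deciding the stability of a *given* system is impossible for saturated linear systems (Blondel et al., 2001) and for polynomial fields of large dimension (Korda, 2026; Shevchenko et al., 2026). These results concern one exactly specified system. A learner may replace that system by any nearby one, and stable-by-construction models never need to be verified. To our knowledge, no undecidability result was known for this more forgiving task.

We prove two complementary results, with fit measured uniformly.

- **Off a null set, both questions have a polynomial-time answer in every fixed dimension $d\ge2$**, up to a prescribed slack in the tolerances (Thm. 6).
- **On all of $\mathbb R^d$, $d\ge5$, the second question has no algorithmic answer** (Thm. 10). Moreover, neither the size of an accurate globally stable model, in any effective family, nor the worst-case convergence time of an accurate model with a computably bounded Lipschitz constant has a computable bound (Thms. 11 and 12).

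The first result combines transition graphs, as in computational Conley theory (Kalies et al., 2005), with the density criterion of Rantzer (2001). We use the observation of Prajna et al. (2004) that this criterion is convex in density and flux; Vaidya et al. (2010) give a discrete version. Freitag et al. (2026) use shortest-path trees to stitch demonstrations together.

The second result combines Ważewski's principle with a theorem of Nabutovsky and Weinberger (1996) on knots. Deriving non-computable growth from a recognition problem is an idea of Nabutovsky (1995). Franek and Krčál (2015) found an undecidability of similar spirit for robust zeros of maps.

## 2. Problem Formulation

Let $B_R$ be the closed ball of radius $R$ about the origin, $B=B_1$, and $\|f\|_B=\sup_B|f|$. Vector fields are locally Lipschitz on $\mathbb R^d$, and $\varphi_t$ denotes the flow. The dimension $d\ge2$ is fixed, and constants $c,C>0$ depend only on $d$.

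The data are unlabeled rational pairs $(x_i,v_i)$, $i=1,\dots,M$, scaled so that $x_i\in B$ and $|v_i|\le2$. They may be sparse and noisy. A field $f$ **fits the data at $(r,\delta)$** if

$$|f(x)-v_i|\le\delta\quad\text{whenever }|x-x_i|\le r .$$

The radius $r$ expresses that a small displacement from a demonstration should not change the commanded velocity much.

We distinguish three requirements, from weakest to strongest.

- A **$Q$-attractor DS** has $Q$ asymptotically stable equilibria whose basins cover $\mathbb R^d$ up to a null set.
- A **globally stable DS** has an asymptotically stable equilibrium whose basin is $\mathbb R^d$.
- A **globally linearizable DS** has the form (1), with $\psi$ a $C^\infty$ diffeomorphism of $\mathbb R^d$.

Let $Q^*(r,\delta)$ be the least $Q$ for which a $Q$-attractor DS fits at $(r,\delta)$, and $\infty$ if there is none.

Our class of targets is $\mathcal F_d$, the set of globally linearizable, $12$-Lipschitz fields with $\|f\|_B\le3/2$ and $f(x)=-x$ on $B_{1/10}$. For these targets, the attractor and the dynamics near it are known in advance.

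Linearizing coordinates will come from a classical construction (see Lan and Mezić, 2013).

**Lemma 1.** *Let $f$ be smooth and complete, with $f(x)=-(x-a)$ near $a$. Then there is a diffeomorphism $\psi$ from the basin of $a$ onto $\mathbb R^d$ such that (1) holds on the basin.*

*Proof.* On the basin, $\psi(x)=e^t(\varphi_t(x)-a)$ is independent of $t$ for large $t$, locally uniformly in $x$. So is its inverse $u\mapsto\varphi_{-t}(a+e^{-t}u)$. Both maps are therefore smooth, and $\psi\circ\varphi_t=e^{-t}\psi$. ∎

## 3. Graph Construction and Linearization off a Null Set

Fix rationals $r,\delta\in(0,1]$ and a rational slack $\eta\in(0,r/2)$. Set

$$\tau=\eta/10,\qquad \ell=\tau\eta/2,\qquad h=\ell/(2d).$$

The nodes are the $n=O(\eta^{-2d})$ points of $\mathcal V=h\mathbb Z^d\cap B_4$. Rounding coordinates toward zero shows that every point of $B_4$ is within $\ell/2$ of a node.

We draw a directed edge $z\to z'$, loops included, when $|z'-z|\le5\tau$ and

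$$\Big|\frac{z'-z}{\tau}-v_i\Big|\le\delta+\eta\quad\text{for every }i\text{ with }|x_i-z|\le r-\eta. \tag{2}$$

Let $A$ be the adjacency matrix, $D$ the diagonal matrix of out-degrees, and $L=D-A$. A *closed class* is a strongly connected component that no edge leaves.

### 3.1 Counting the Attractors

**Proposition 2.** *The nullity $Q=\dim\ker L$ equals the number of closed classes.*

*Proof.* We have $L=(D+I)(I-P)$, where $P=(D+I)^{-1}(A+I)$ is a stochastic matrix with the same closed classes. The absorption probabilities of these classes form a basis of $\ker(I-P)$. ∎

Every trajectory of a fitting field can be rounded to a walk in the graph. This gives a lower bound on its number of attractors.

**Proposition 3.** *If a $Q'$-attractor DS fits at $(r,\delta)$, then $Q\le Q'$ and every closed class contains a loop.*

*Proof.* See Appendix A. ∎

### 3.2 Building a Field That Attains the Count

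Suppose that every closed class contains a loop. Choose a looped node in each, and call these nodes $a_1,\dots,a_Q$ the *roots*. Every other node $z$ has a successor $z^+$ that is one edge closer to the set of roots. The edges $z\to z^+$ form a forest.

Let $J_z\in[1,n]$ count the nodes whose path to a root contains $z$, including $z$ itself. Then

$$J_z-\sum_{w:\,w^+=z}J_w=1\qquad(z\in\mathcal V). \tag{3}$$

We smooth this discrete flow. Fix a smooth $\kappa_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Fix a smooth $\Omega$ that vanishes on $[0,2]$, is positive on $(2,\infty)$, and satisfies $\Omega'\le1/2$ everywhere and $\Omega'<0$ on $[4,5]$. Put

$$\kappa(x)=\kappa_0(|x|/\ell),\qquad \kappa_z(x)=\int_0^1\kappa\big(x-z-t(z^+-z)\big)\,dt,$$

$$\zeta(x)=|x|^{-d}\int_{|x|}^\infty\kappa_0(t/\ell)\,t^{d-1}dt,\qquad \omega(x)=|x|^{-d}\,\Omega(|x|).$$

Away from the roots, define a density and a flux by

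$$\begin{aligned}
\rho(x)&=\sum_{z\text{ not a root}}J_z\,\tau\,\kappa_z(x)+\sum_qJ_{a_q}\zeta(x-a_q)+\omega(x),\\
F(x)&=\sum_{z\text{ not a root}}J_z\,\kappa_z(x)\,(z^+-z)-\sum_qJ_{a_q}\zeta(x-a_q)\,(x-a_q)-\omega(x)\,x .
\end{aligned}$$

**Lemma 4.** *Away from the roots, $\rho>0$. On $B_5$ minus the roots, $\rho\ge c\ell$ and $\operatorname{div}F\ge c$.*

*Proof.* Direct differentiation gives

$$\operatorname{div}\big(\kappa_z\,(z^+-z)\big)=\kappa(x-z)-\kappa(x-z^+),\qquad \operatorname{div}\big(-\zeta(x)x\big)=\kappa(x).$$

By (3),

$$\operatorname{div}F=\sum_{z\in\mathcal V}\kappa(x-z)-\Omega'(|x|)\,|x|^{1-d}.$$

This is at least $1/2$ on $B_4$ and at least $c$ on $B_5\setminus B_4$.

For $x\in B_4$, take a node $z$ within $\ell/2$ of $x$. If $z$ is not a root, the integrand of $\kappa_z(x)$ equals $1$ for $t\le\ell/(10\tau)$, so $\rho(x)\ge\ell/10$. If $z$ is a root, then $\zeta(x-z)\ge(2^d-1)/d\ge1$. Outside $B_4$, use $\rho\ge\omega$. ∎

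The field $g_0=F/\rho$ is a convex combination of the velocities $(z^+-z)/\tau$, $-(x-a_q)$ and $-x$. Since $\operatorname{div}(\rho g_0)>0$, its flow cannot retain mass away from the roots. The next lemma makes this quantitative.

**Lemma 5.** *Let $s_0=c\ell^2/n^2$ with $c$ small, and let $U$ be the union of the closed balls of radius $s_0$ about the roots. There is an explicit smooth, complete field $g$ with the following properties.*

1. *Outside $U$, $g=g_0$. On the ball about $a_q$, $g$ is a convex combination of $g_0$ and $-(x-a_q)$, and it equals the latter near $a_q$.*
2. *Every trajectory that enters the ball about $a_q$ converges to $a_q$.*
3. *The time $T(x)$ needed to reach $U$ satisfies $\int_{B_5}T\,dx\le C\eta^{1-2d}$.*
4. *The Lipschitz constant of $g$ is bounded by a polynomial in $1/\eta$.*

*Proof.* See Appendix B. ∎

**Theorem 6.** *Fix $d\ge2$. If some closed class has no loop, then $Q^*(r,\delta)=\infty$. Otherwise*

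$$Q^*(r-2\eta,\ \delta+2\eta)\ \le\ \dim\ker L\ \le\ Q^*(r,\delta),$$

*and the field $g$ is a smooth $Q$-attractor DS, $Q=\dim\ker L$, that fits at $(r-2\eta,\delta+2\eta)$. Each of its basins is carried onto $\mathbb R^d$ by a diffeomorphism that turns $g$ into $\dot u=-u$. The loop test, the number $Q$ and a formula for $g$ are computed in time polynomial in the input size and $1/\eta$.*

*Proof.* Prop. 3 gives the first assertion and the right-hand inequality.

To check the fit, let $|x-x_i|\le r-2\eta$. By convexity it suffices to examine each velocity that enters $g(x)$.

- If $\kappa_z(x)\ne0$, then $|x-z|\le5\tau+2\ell<\eta$. So (2) applies to the edge $z\to z^+$ and the sample $i$.
- If $|x-a_q|\le2\ell$, then (2) applies to the loop at $a_q$ and gives $|v_i|\le\delta+\eta$. Hence $-(x-a_q)$ is within $\delta+2\eta$ of $v_i$.
- Since $|x|\le2$, we have $\omega(x)=0$.

By Lem. 5, almost every point of $B_5$ converges to a root. Outside $B_5$ we have $g=-x$, so the same holds in $\mathbb R^d$. This proves the left-hand inequality, and Lem. 1 linearizes each basin.

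Building the graph takes $O(Mn^2)$ rational comparisons. The closed classes, the forest and the numbers $J_z$ are found by graph search. ∎

**Corollary 7.** *Let $f\in\mathcal F_d$ and let $\varepsilon\le1/37$ be a positive rational. Suppose that every point of $B$ is within $\varepsilon$ of some $x_i$, and that $|v_i-f(x_i)|\le\varepsilon$ for all $i$. Then one computes in polynomial time a $1$-attractor DS $g$ with $\|g-f\|_B\le52\varepsilon$, linearizable off a null set. Its Lipschitz constant, and its mean time over $B$ to come within $\varepsilon$ of the attractor, are polynomial in $1/\varepsilon$.*

*Proof.* The field $f$ fits at $(3\varepsilon,37\varepsilon)$. With $\eta=\varepsilon$, Thm. 6 gives $Q=1$ and a field that fits at $(\varepsilon,39\varepsilon)$. Its error on $B$ is at most $39\varepsilon+\varepsilon+12\varepsilon$. The remaining bounds are those of Lem. 5. ∎

## 4. The Obstruction to Global Linearization

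In Cor. 7 the target is linearizable everywhere, while the learned field may fail to converge on a null set. We now show that for $d\ge5$ this set cannot be removed at any computable cost.

A *3-knot* is an embedded 3-sphere $K\subset S^5$, smooth or locally flat piecewise linear. It is *trivial* if it is equivalent to the standard one. We use four published results.

- **(A)** No algorithm decides whether a 3-knot is trivial (Nabutovsky and Weinberger, 1996; see also González-Acuña et al., 2010).
- **(B)** A 3-knot is trivial if and only if its complement is homotopy equivalent to $S^1$ (Levine, 1965, 1970; Shaneson, 1968).
- **(C)** Every diffeomorphism of $S^3$ is isotopic to an isometry (Cerf, 1968).
- **(D)** Let $N^-\subset N$ be compact sets. Suppose that trajectories starting in $N^-$ lie outside $N$ for small $t>0$, while those starting in $N\setminus N^-$ lie in $N$ for small $t>0$. If every trajectory leaves $N$, then $N^-$ is a deformation retract of $N$ (Ważewski's principle; see Conley, 1978).

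Statement (A) remains true when $K=P(S^3\times\{0\})$ is given by a polynomial embedding $P:S^3\times D^2\to\mathbb R^5$ with rational coefficients, where $D^2$ is the closed unit disc (Appendix C). All semialgebraic objects below are defined over $\mathbb Q$, so bounds on them are computable by quantifier elimination (Basu et al., 2006).

### 4.1 Turning a Knot into a Dynamical System

The idea is to prescribe a flow into the exterior of the knot through half of its boundary, and out through the other half. A stable field must carry the whole exterior out, which is possible only for the trivial knot.

**The region.** Let $d=5$ first. Let $W\subset W'$ be the open balls of radii $1/4$ and $3/8$ about $(0,0,0,0,1/2)$. Write $S^5=\mathbb R^5\cup\{\infty\}$. Compose $P$ with an inversion about a rational point of $K$, and then with a rational similarity. We may thus assume that $\infty\in K$ and that the complement of $P(S^3\times\{|w|<1/5\})$ lies in $W$.

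Parametrize the tube minus the knot by

$$E(\theta,y)=P\big(y/|y|,\ \theta/|y|\big),\qquad\theta\in S^1,\quad y=(y',y_4)\in\mathbb R^3\times\mathbb R,\quad|y|\ge1 .$$

Let

$$b_\pm(y)=2-|y'|^2/8\pm y_4,\qquad Y=\{b_+\ge0,\ b_-\ge0\}.$$

The set $Y$ is a convex lens, and $|y|=2+|y'|^2/8\in[2,4]$ on its boundary. Define

$$N=S^5\setminus\Big(K\cup E\big(S^1\times(\mathbb R^4\setminus Y)\big)\Big),\qquad N^-=E\big(S^1\times\{y\in Y:b_-=0\}\big).$$

The set $N$ is compact and lies in $W$. Radial retraction onto $Y$ makes it a deformation retract of $S^5\setminus K$, so it is connected. The face $N^-$ is homeomorphic to $S^1\times D^3$.

**The field.** On the collar $\mathcal C=E(\{1<|y|<5\})\subset W$, let $X=100\,E_*(\partial/\partial y_4)$. Choose two $C^1$ semialgebraic cutoffs with values in $[0,1]$:

- $\chi_0$ vanishes on $W$, equals $1$ outside $W'$, and has $|\nabla\chi_0|\le12$;
- $\chi_1$ has compact support in $\mathcal C$ and equals $1$ where $2\le|y|\le4$.

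Compute a rational $\gamma\in(0,1)$ such that $\gamma\chi_1X$ and its derivative have norm at most $1/10$, and set

$$f_K=-\chi_0\,x+\gamma\chi_1X .$$

Then $|f_K(x)|\le|x|$ and $\|Df_K\|\le1+12\cdot\frac78<12$.

For $d>5$, write points as $(x,z)\in\mathbb R^5\times\mathbb R^{d-5}$. Replace $f_K$ by $(f_K(x),-z)$, and multiply $N$ and $N^-$ by $\{|z|\le1/2\}$. In every case, $N$ lies between the spheres of radii $1/4$ and $0.91$.

Along $f_K$, the function $b_+$ strictly increases on the face $b_+=0$, and $b_-$ strictly decreases on the face $b_-=0$. For $d>5$, $|z|$ strictly decreases on the face $|z|=1/2$. Compute a rational $\delta_K\in(0,1/2)$ such that these strict signs persist for every field within $\delta_K$ of $f_K$ on $B$.

**Proposition 8.** *Let $K$ be nontrivial and $\|g-f_K\|_B\le\delta_K$. Then some trajectory of $g$ stays in $N$ for all $t\ge0$, and $g$ is not globally stable.*

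*Proof.* The signs on the faces give the boundary behavior required in (D). If every trajectory left $N$, we would have $S^5\setminus K\simeq N\simeq N^-\simeq S^1$, contrary to (B). So the closed set $Z$ of points that stay in $N$ forever is nonempty.

Suppose that $g$ is globally stable, with attractor $a$. Then $a\in N$, and $a$ is an interior point because $g\ne0$ on $\partial N$. Choose a neighborhood $V$ of $a$ whose forward trajectories stay in $N$.

The trajectory of a point $x\in Z$ reaches $V$ without meeting the closed set $N^-$. So do the trajectories of nearby points of $N$, which therefore never leave $N$. Thus $Z$ is also open in $N$, and $Z=N$ by connectedness. This contradicts $N^-\ne\emptyset$. ∎

**Proposition 9.** *If $K$ is trivial, then $f_K$ is a uniform limit of fields in $\mathcal F_d$.*

*Proof.* See Appendix D. ∎

### 4.2 Consequences for Learning

**Theorem 10.** *Fix $d\ge5$ and an integer $\Gamma\ge1$. There is no algorithm that, given data and rationals $r,\delta\in(0,1]$, answers*

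- *yes whenever a field in $\mathcal F_d$ fits at $(r,\delta)$, and*
- *no whenever no globally stable DS fits at $(r/\Gamma,\Gamma\delta)$.*

*Proof.* Given $K$, put $\delta=\delta_K/(2\Gamma)$ and $r=\delta/26$. Compute data such that every point of $B$ is within $r/\Gamma$ of some $x_i$, and $|v_i-f_K(x_i)|\le\delta/4$.

If $K$ is trivial, Prop. 9 gives $f\in\mathcal F_d$ within $\delta/4$ of $f_K$. This field fits at $(r,\delta)$, because $12r+\delta/2\le\delta$.

If $K$ is nontrivial, any $g$ that fits at $(r/\Gamma,\Gamma\delta)$ satisfies

$$\|g-f_K\|_B\le\Gamma\delta+\delta/4+12r\le\delta_K .$$

By Prop. 8 it is not globally stable. The algorithm would therefore contradict (A). ∎

The theorem applies to every model class that contains (1) and consists of globally stable fields.

*Remark (demonstrations).* Thm. 10 also holds for data recorded, up to rounding, at constant frequency along trajectories that all converge to one attractor. To see this, run the construction of Cor. 7 on samples of $f_K$, with error below $\varepsilon$ and $\varepsilon$ much smaller than $\delta$. Unless it finds a single closed class with a loop, $K$ is nontrivial. Otherwise it returns a $1$-attractor DS $g$ within $52\varepsilon$ of $f_K$ on $B$. Like $f_K$, this field points into $B$ along $\partial B$. Its basin is dense, and membership in the basin can be confirmed by integration. We can therefore compute convergent trajectories of $g$ that start from a fine net of $B$. Their samples have the two properties used in the proof.

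We turn to the size of a model. An **effective family of stable models** is a sequence $\mathcal M_1\subset\mathcal M_2\subset\cdots$ of nonempty sets of globally stable fields for which

$$\operatorname{dist}(f,\mathcal M_s)=\inf_{g\in\mathcal M_s}\|g-f\|_B$$

can be computed to any precision from $s$ and a continuous semialgebraic $f$. Here are three examples.

- The coupling-layer models (1) of Rana et al. (2020) and Fichera and Billard (2022), with at most $s$ layers and features, and parameters in $[-s,s]$. The distance is the minimum of a computable function on finitely many boxes.
- Polynomial fields of degree at most $s$ with a proper, strict polynomial Lyapunov function of degree at most $2s$. The coefficients are arbitrary reals, and quantifier elimination computes the distance.
- The first $s$ entries of any computable list of globally stable fields.

**Theorem 11.** *Let $d\ge5$, let $(\mathcal M_s)$ be an effective family of stable models, and let $S:\mathbb N\to\mathbb N$ be computable. For infinitely many $m$ there is $f\in\mathcal F_d$ with*

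$$\operatorname{dist}(f,\mathcal M_{S(m)})>1/m .$$

*Proof.* Suppose that this fails for all $m\ge m_0$. Given $K$, choose $m\ge\max(m_0,2/\delta_K)$. If $K$ is trivial, Prop. 9 gives $\operatorname{dist}(f_K,\mathcal M_{S(m)})\le\delta_K/2$. If not, Prop. 8 shows that this distance is at least $\delta_K$. Computing it contradicts (A). ∎

The last result refers to no model class. It should be compared with the polynomial *mean* convergence time in Cor. 7.

**Theorem 12.** *Let $d\ge5$ and let $T:\mathbb N\to\mathbb N$ be computable and positive. For infinitely many $m$ there is $f\in\mathcal F_d$ with the following property. Every $T(m)$-Lipschitz field $g$ with $\|g-f\|_B\le1/m$ has a trajectory that remains in $\{1/8\le|x|\le1\}$ throughout $[0,T(m)]$.*

*Proof.* See Appendix E. ∎

## 5. Discussion & Conclusion

In fixed dimension, and up to a prescribed slack, unlabeled samples can be explained in polynomial time by a smooth DS with the fewest attractors and exactly linearizable basins. A model that converges from almost every point can approximate any target in $\mathcal F_d$ at polynomial cost. For $d\ge5$, a model from an effective family that converges from every point cannot do so at any computable cost. This range includes the joint spaces of six- and seven-axis arms. The results suggest almost-everywhere convergence as the guarantee to seek from a general-purpose learner.

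There is no conflict with the theorem of Fichera and Billard (2022), which straightens the nodes of finitely many paths. The obstruction appears when the model must also follow the demonstrations on neighborhoods that together enclose a region.

Our results have three limits. The negative theorems are worst-case statements about uniform fit, and we claim nothing for mean-square fit. The exponent in Thm. 6 grows with $d$, and the linearizing maps there come from the flow rather than from eigenvectors. Finally, we do not settle the global problem in dimensions two, three and four.

## Appendix A. Proof of Prop. 3 from Sec. 3

Let $f$ be the fitting DS, and let $\pi$ be the nearest-point projection onto $B_4$. For each attractor $b$, fix a node $z(b)$ within $\ell/2$ of $\pi(b)$.

Take a node $z_0$ in a closed class. Some trajectory $x(t)$ starts within $\ell$ of $z_0$ and converges to an attractor $b$. Put $y=\pi\circ x$ and $t_0=0$. Let $t_{j+1}$ be the smaller of $t_j+\tau$ and the first time after $t_j$ at which $|y(t)-y(t_j)|=4\tau$. By continuity, $t_j\to\infty$.

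For $j\ge1$, choose a node $z_j$ within $\ell$ of $y(t_j)$, with $z_j=z(b)$ for all large $j$. We claim that each $z_j\to z_{j+1}$ is an edge. Its length is at most $4\tau+2\ell\le5\tau$.

To check (2), suppose that $|x_i-z_j|\le r-\eta$. Then $|y(t_j)|<2$, so $x(t_j)=y(t_j)$. Within distance $r$ of $x_i$, the speed is at most $|v_i|+\delta\le3$. Since $\ell+3\tau<\eta$, the trajectory stays there for time $\tau$. Hence $t_{j+1}=t_j+\tau$, and the mean velocity over this step is within $\delta$ of $v_i$. Rounding the endpoints changes it by at most $2\ell/\tau=\eta$.

The class therefore contains $z(b)$, and this node has a loop. Distinct closed classes are disjoint, so they correspond to distinct attractors. ∎

## Appendix B. Proof of Lem. 5 from Sec. 3

**Near a root.** Let $a$ be a root and $s=|x-a|\le h/2$. The term of $\rho$ that belongs to $a$ is at least $(\ell/s)^d/(2d)$. The other roots are at distance at least $h/2$, so all remaining terms sum to at most $Cn^2$. All the velocities involved are bounded by $C$. Hence $R=g_0+(x-a)$ satisfies

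$$|R|\le Cn^2(s/\ell)^d\le Cn^2s^2/\ell^2 .$$

For $c$ small we have $s_0<h/2$, and $|R|\le s/2$ whenever $s\le s_0$. On this ball define

$$g=-(x-a)+\big(1-\kappa_0(3s/s_0)\big)R ,$$

and let $g=g_0$ outside $U$. On the ball, $\langle g,x-a\rangle\le-s^2/2$. The field $g$ is smooth and equals $-x$ for $|x|\ge4.5$. So it is complete, and $B_5$ is forward invariant. This proves items 1 and 2.

**Convergence time.** Let $H=B_5\setminus U$ and $\sigma=\operatorname{div}F$. As long as the backward trajectory of $y$ stays in $H$, Liouville's formula gives

$$\frac{d}{dt}\Big[\rho(\varphi_{-t}y)\det D\varphi_{-t}(y)\Big]=-\sigma(\varphi_{-t}y)\det D\varphi_{-t}(y).$$

The bracket is positive, so

$$\rho(y)\ge\int_0^\infty\mathbf 1\{\varphi_{[-t,0]}y\subset H\}\ \sigma(\varphi_{-t}y)\det D\varphi_{-t}(y)\,dt .$$

Integrate over $y\in H$ and substitute $x=\varphi_{-t}y$. A forward trajectory can leave $H$ only by entering $U$. Therefore

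$$\int_H\rho\ \ge\ \int_H\sigma\,T\ \ge\ c\int_HT .$$

On the other hand, $n\ell^d\le C$ gives

$$\int_H\rho\le Cn^2\tau\ell^d+Cn\ell^d\log(2\ell/s_0)+C\le C\eta^{1-2d}.$$

This proves item 3.

**Lipschitz constant.** On $B_5$, at distance at least $s_0/3$ from the roots, the $C^1$ norms of $\rho$, $F$ and the cutoff are polynomial in $1/\eta$, and $\rho\ge c\ell$. Everywhere else $Dg=-I$. This proves item 4. ∎

## Appendix C. Polynomial Form of the Knots in Sec. 4

Suppose that a locally flat 3-knot is given as a pair of finite simplicial complexes. It can be smoothed (Wall, 1967), and its normal bundle is trivial, as is every plane bundle over $S^3$. Its complement is thus homeomorphic to that of $P(S^3\times\{0\})$ for a smooth embedding $P:S^3\times D^2\to\mathbb R^5$. By $C^1$ approximation, $P$ can be taken polynomial with rational coefficients.

Enumerate the rational polynomial maps. For each, one can decide whether it is an embedding and, if so, triangulate the resulting knot pair (Basu et al., 2006). The two knot complements then have the homotopy types of computable finite complexes. By simplicial approximation, a homotopy equivalence between finite complexes is found by a finite search whenever one exists.

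Running these searches in parallel produces a polynomial knot whose complement is homotopy equivalent to the given one. By (B), it is trivial exactly when the given knot is. ∎

## Appendix D. Proof of Prop. 9 from Sec. 4

It suffices to treat $d=5$, since appending $\dot z=-z$ preserves the form (1) and the required bounds for fields close to $f_K$. We use isotopy extension and the uniqueness of closed tubular neighborhoods up to isotopy and orthogonal bundle maps (Hirsch, 1976, Chapters 4 and 8).

**Step 1: $E$ extends over a solid torus.** View the round $S^5$ in $\mathbb R^4\times\mathbb R^2$, and let $P_0(p,w)=(p,w)/\sqrt{1+|w|^2}$ for $p\in S^3$. Since $K$ is trivial, some diffeomorphism $\Phi:S^5\to\mathbb R^5\cup\{\infty\}$ carries $S^3\times\{0\}$ onto $K$. By uniqueness of tubular neighborhoods we may assume that

$$\Phi P_0(p,w)=P\big(\alpha(p),\beta(p)w\big)\qquad(|w|\le1),$$

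with $\alpha$ a diffeomorphism of $S^3$ and $\beta:S^3\to O(2)$.

By (C), $\alpha$ is isotopic to an element of $O(4)$. The map $\beta$ is homotopic to a constant. After isotopy extension, and composition of $\Phi$ with an element of $O(4)\times O(2)$, we obtain $\Phi P_0=P$. Then

$$\hat E(\theta,y)=\Phi\Big((y,\theta)/\sqrt{1+|y|^2}\Big)$$

agrees with $E$ for $|y|\ge1$. It embeds $\mathcal T=S^1\times\{|y|\le5\}$ in $W$.

**Step 2: $X$ extends to a linearizable field.** The map

$$G(\theta,y)=e^{-y_4/100}\Big(\frac{(6+y_1)\,\theta}{100},\ \frac{y_2}{100},\ \frac{y_3}{100},\ \frac12\Big)$$

also embeds $\mathcal T$ in $W$, and $100\,\partial G/\partial y_4=-G$.

Any two embedded circles in the five-dimensional ball $W$ are isotopic. Hence there is a diffeomorphism $\Theta$ of $\mathbb R^5$, compactly supported in $W$, such that

$$\Theta\hat E(\theta,y)=G\big(\theta,R(\theta)y\big)\quad\text{on }\mathcal T$$

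for some loop $R:S^1\to O(4)$.

Since $O(4)/O(3)=S^3$ is simply connected, $R$ is homotopic to a loop that fixes the fourth basis vector. By isotopy extension we may assume that $R$ itself does. Then $\Theta$ carries $100\,\hat E_*(\partial/\partial y_4)$ to the field $-x$. Consequently

$$\hat X=-(D\Theta)^{-1}\Theta$$

is globally linearizable, equals $X$ on $\mathcal C$, and equals $-x$ outside $W$.

**Step 3: slowing down.** We have $f_K=\chi\hat X$ with $\chi=\chi_0+\gamma\chi_1\in[0,1]$. Let $\mu_t$ be a nonnegative mollifier supported in $B_t$, and set

$$\chi^t=t+(1-t)\,\chi*\mu_t,\qquad f^t=\chi^t\hat X\qquad(0<t<1/40).$$

The field $f^t$ is smooth, and it equals $-x$ on $B_{1/10}$ and outside $B$. Since $t\le\chi^t\le1$, it is a time change of $\hat X$ that is complete and globally stable. By Lem. 1 it is globally linearizable.

Finally, $f^t\to f_K$ in $C^1(\mathbb R^5)$ as $t\to0$. Since $\sup\|Df_K\|<12$ and $\|f_K\|_B\le1$, we have $f^t\in\mathcal F_5$ for small $t$. ∎

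## Appendix E. Proof of Thm. 12 from Sec. 4

Suppose that the conclusion fails for all $m\ge m_0$. Given $K$, choose $m\ge\max(m_0,4/\delta_K)$ and write $T=T(m)$. Extend any Lipschitz field on $B$ to $\mathbb R^d$ by composing it with the projection onto $B$, and define

$$\Lambda(g)=\min_{x\in N}\ \max_{0\le t\le T}\ \operatorname{dist}\big(\varphi^g_t(x),N\big).$$

The closed $\frac1{12}$-neighborhood of $N$ lies in the interior of $\{1/8\le|x|\le1\}$. If $K$ is trivial, Prop. 9 and our assumption therefore give a $T$-Lipschitz field $g$ with

$$\|g-f_K\|_B\le\delta_K/2,\qquad\Lambda(g)\ge1/12 .$$

Choose a positive rational $\varepsilon\le\min\big(\delta_K/4,\ e^{-T^2}/(24T)\big)$. By interpolating lattice values on a fine grid, compute a finite list of rational piecewise affine fields that approximates, within $\varepsilon$ on $B$, every $T$-Lipschitz field bounded by $2$. If $\|g'-g\|_B\le\varepsilon$, Grönwall's inequality gives $|\Lambda(g')-\Lambda(g)|\le\varepsilon Te^{T^2}\le1/24$.

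There are now two cases.

- If $K$ is trivial, some listed $g'$ has $\|g'-f_K\|_B\le3\delta_K/4$ and $\Lambda(g')\ge1/24$.
- If $K$ is nontrivial, Prop. 8 shows that every listed $g'$ has $\|g'-f_K\|_B>\delta_K$ or $\Lambda(g')=0$.

For each listed field, both quantities can be computed to any precision by grid search and Euler's method with its standard error bound. This distinguishes the two cases and contradicts (A). ∎
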